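\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight Characterization of Prediction Concentration for Noisy Quantum Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Depolarization noise drives the hypothesis learned with a quantum kernel towards a constant. Wang, Qi, Wang, Liu and Dong bounded this effect from above when $z=n(1-p)/\lambda$ is small, where $n$ is the sample size, $p$ the accumulated noise rate and $\lambda$ the regularization parameter. They left the remaining regime open. We determine the worst case of their figure of merit, up to universal constants, for all values of the parameters. If the largest eigenvalue of the ideal kernel is at most $\gamma$, the worst-case expected distance from the hypothesis to an explicit constant has order $\min\{1,n\gamma(1-p)/(\lambda+1-p)\}$. Since $\gamma$ can be $2^{-N}$ on $N$ qubits, prediction can fail at exponentially larger sample sizes than their bound shows. For $z\le1$ we also find the best possible bound in terms of $z$ alone. It is exactly $z/(1+z)$, and it holds for every sample and every input. Finally, we give upper and lower bounds under local depolarization noise.
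\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A quantum kernel method encodes classical inputs as quantum states, evaluates their overlaps on a quantum device, and solves a convex problem on a classical computer \cite{havlicek,schuld,huang}. Convexity guarantees that training finds the optimal hypothesis. It does not guarantee that this hypothesis is useful. As noise accumulates, the overlaps lose their dependence on the inputs, and the hypothesis may return almost the same value everywhere.

An encoding that spreads the data over too many directions has a similar effect, even without noise. A complete description of the failure must therefore involve the noise, the encoding, the sample size and the regularization together. We ask: \textit{for exactly which values of these parameters is a noisy quantum kernel method bound to fail, and at what rate?}

\subsection{Related work}

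The closest work is that of Wang, Qi, Wang, Liu and Dong \cite{source}. They compare the hypothesis $\tilde h$ learned under global depolarization with the constant hypothesis $\bar h$ learned by a fully depolarized device. Put $D=2^N$ and $z=n(1-p)/\lambda$. Their Theorem III.1 states that, with probability at least $1-\delta$,
\begin{equation}\label{old}
\E_x|\tilde h(x)-\bar h|\le f\Big(z\Big(1+\frac1D\Big)\Big)+\frac{8\sqrt{Dn}}{D\lambda+n}+6\sqrt{\frac{\log(4/\delta)}{2n}},
\qquad f(u)=\frac{u+8\sqrt{u/\lambda}}{1-u}.
\end{equation}
The bound needs $z(1+1/D)<1$, and its last two terms persist as $p\to1$. No lower bound is given. The parameter regions where Eq.~\eqref{old} is uninformative, drawn in yellow in their Fig.~1, are posed as an open question.

K\"ubler, Buchholz and Sch\"olkopf \cite{kubler} identified a small largest kernel eigenvalue $\gamma$ as an obstruction to noiseless learning, and we take this parameter from them. Their Theorem 3 covers all square-integrable targets and all $\lambda\ge0$. Its failure probability contains the term $\gamma n^4$, so it is informative for $n\ll\gamma^{-1/4}$. For labels generated by a bounded observable and the clipped hypothesis of Ref.~\cite{source}, we reach the optimal range $n\ll\gamma^{-1}$. Precise asymptotics for kernel ridge regression, in which the diagonal of the kernel acts as an additional ridge, are known under hypercontractivity and spectral assumptions \cite{mei}. We assume nothing about the states beyond the bound $\gamma$.

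Generalization bounds for noisy quantum kernels appear in Refs.~\cite{wang21,beigi}. The view of noise as regularization is developed in Refs.~\cite{heyraud,xu}. Concentration of kernel values under local noise is proved in Refs.~\cite{thanasilp,mele}. Our result for local noise uses a purity bound of Shao, Zhao, Cheng and Liu \cite{shao}, which rests on King's hypercontractive inequality \cite{king}.

\subsection{Our Contributions}

Our main result, Theorem~\ref{main}, gives matching upper and lower bounds on the expectation of the left side of Eq.~\eqref{old} for all $n\ge2$, $N$, $\lambda$, $p$ and $\gamma$. The quantity that decides failure is
\begin{equation}\label{xi}
\xi=\frac{n\gamma(1-p)}{\lambda+1-p}.
\end{equation}
When $\xi\to0$, the hypothesis becomes constant on every task. When $\xi\to\infty$, some task with balanced labels is learned with vanishing error. This settles the open regions of Ref.~\cite{source} in the worst case over tasks. The upper bound allows arbitrarily small $\lambda$ and singular kernel matrices.

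Theorem~\ref{exact} replaces the whole right side of Eq.~\eqref{old} by $z/(1+z)$. The new bound holds with certainty and at every input, and no smaller function of $z$ is valid. Theorem~\ref{local} treats local depolarization. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\caption{\label{tab}Summary for global depolarization with rate $\tilde p$ per layer. The depths are for fixed $\lambda$.}
\begin{ruledtabular}
\begin{tabular}{lll}
 & Ref.~\cite{source} & This paper\\ \hline
Bound for small $z$ & Eq.~\eqref{old} & $z/(1+z)$, exact\\
Bound for all parameters & none & $\Theta(\min\{1,\xi\})$, around the constant $h_\star$ of Eq.~\eqref{hstar}\\
Depth beyond which prediction fails & $\log_{(1-\tilde p)^{-2}}n$ & $\log_{(1-\tilde p)^{-2}}(n\gamma)$, with a converse
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{prelim} sets up the learning problem and Section~\ref{results} states the results. Section~\ref{examples} evaluates them on examples, and Section~\ref{conclusion} concludes. The proofs are in the appendices.

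\section{\label{prelim}Preliminaries and Framework}

We write $\langle A,B\rangle=\Tr[AB]$ for Hermitian matrices. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, and $\|\cdot\|_{\rm op}$ the spectral norm. The all-ones vector is $\one$, and $J=\one\one^{\rm T}$.

\subsection{Kernel methods}

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample with $|y_i|\le1$. Put $Y=(y_1,\dots,y_n)^{\rm T}$ and $\bar y=\frac1n\sum_iy_i$. Given a feature map $\Phi$ and $\lambda>0$, kernel ridge regression minimizes
\begin{equation}\label{primal}
\sum_{i=1}^n\big(y_i-\langle\omega,\Phi(x_i)\rangle\big)^2+\lambda\|\omega\|^2 .
\end{equation}
The minimizer gives the function $\sum_i[(K+\lambda I)^{-1}Y]_i\,\KK(x,x_i)$, where $\KK(x,x')=\langle\Phi(x),\Phi(x')\rangle$ and $K_{ij}=\KK(x_i,x_j)$. This function depends on $\Phi$ only through $\KK$. As in Ref.~\cite{source}, the hypothesis is obtained by clipping it to $[-1,1]$. The prediction error of a hypothesis $h$ is $R(h)=\E(h(x)-y)^2$.

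\subsection{Quantum kernel methods}

An $N$-qubit circuit encodes $x$ as $\rho(x)=|\varphi(x)\rangle\langle\varphi(x)|$. From now on $\KK(x,x')=\langle\rho(x),\rho(x')\rangle$ is the ideal kernel, $K$ is its kernel matrix, and $\rho_i=\rho(x_i)$. Following Ref.~\cite{source}, the labels are generated by a quantum concept,
\begin{equation}\label{concept}
y=\langle O,\rho(x)\rangle,\qquad \|O\|_{\rm op}\le1 .
\end{equation}
Any circuit that precedes the measurement is absorbed into $O$.

A \emph{task} consists of an encoding, an input distribution and an observable $O$. Let $\mathcal T_N(\gamma)$ be the class of $N$-qubit tasks such that
\begin{equation}\label{gamma}
\E_x\langle V,\rho(x)\rangle^2\le\gamma\|V\|^2\quad\text{for all Hermitian }V.
\end{equation}
Equivalently, the integral operator of $\KK$ has largest eigenvalue at most $\gamma$. Every task lies in $\mathcal T_N(1)$, and the choice $V=I$ shows that $\gamma\ge1/D$. So the full range of the parameter is $1/D\le\gamma\le1$.

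\subsection{Noisy quantum kernels}

Let the encoding have $L$ layers, and let a global depolarizing channel of rate $\tilde p$ follow each of the $2L$ layers of the kernel circuit. The device then computes \cite{wang21,source}
\begin{equation}\label{noisy}
\widetilde\KK(x,x')=(1-p)\KK(x,x')+\frac pD,\qquad p=1-(1-\tilde p)^{2L}.
\end{equation}
Let $g$ be the function learned with $\widetilde\KK$ before clipping, and let $\tilde h$ be the clipped hypothesis. For a number $b$, which may depend on $S$, define
\[
\Delta(b)=\E_x|\tilde h(x)-b| .
\]
We use two such numbers:
\begin{equation}\label{hstar}
\bar h=\theta\bar y,\quad\theta=\frac n{n+D\lambda},
\qquad\text{and}\qquad
h_\star=\theta_\star\bar y,\quad\theta_\star=\frac{pn}{pn+D(\lambda+1-p)} .
\end{equation}
The first is the hypothesis at $p=1$, and $\Delta(\bar h)$ is the figure of merit of Ref.~\cite{source}. The second is the prediction made at noise rate $p$ when the training states and the test state are mutually orthogonal. Neither depends on the test input. Both lie in $[-1,1]$, so clipping cannot increase the distance to either. The gap between their coefficients satisfies
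\begin{equation}\label{beta}
0\le\beta:=\theta-\theta_\star=\frac{nD(1-p)(1+\lambda)}{(n+D\lambda)\,[pn+D(\lambda+1-p)]}\le\Big(1+\frac1\lambda\Big)\xi .
\end{equation}
For the last step, drop $n$ and $pn$ from the denominator and use $\gamma\ge1/D$.

\section{\label{results}Main Results}

We begin with the characterization that holds for all parameters.

\begin{theorem}\label{main}
Let $N\ge1$, $n\ge2$, $\lambda>0$, $0\le p<1$ and $1/D\le\gamma\le1$. Put $\xi_1=\min\{1,\xi\}$, with $\xi$ as in Eq.~\eqref{xi}. Then
\begin{align}
\frac{\xi_1}{96}&\le\sup_{\mathcal T_N(\gamma)}\E_S\Delta(h_\star)\le400\,\xi_1,\label{main1}\\
\max\Big\{\frac{\xi_1}{96},\,\beta-400\,\xi_1\Big\}&\le\sup_{\mathcal T_N(\gamma)}\E_S\Delta(\bar h)\le\beta+400\,\xi_1 .\label{main2}
\end{align}
In particular, the last supremum is $\Theta(\xi_1+\beta)$ with universal constants. Moreover:
\begin{enumerate}
\item[(a)] The lower bound in Eq.~\eqref{main1} holds with $h_\star$ replaced by any number that depends on $S$.
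\item[(b)] Fix an encoding and an input distribution satisfying Eq.~\eqref{gamma}. With probability at least $1-\delta$ over the training inputs, $\Delta(h_\star)\le400\,\xi/\delta$ holds simultaneously for all $O$, $\lambda$ and $p$.
\item[(c)] If $\lambda\ge1-p$, then $\E_S\Delta(h_\star)\le10\,\xi_1$ under Eq.~\eqref{gamma} for arbitrary, possibly random, labels in $[-1,1]$.
\end{enumerate}
\end{theorem}

The parameter $\xi$ is within a factor two of $\min\{n\gamma,z\gamma\}$. If $n\gamma$ is small, the method fails at every depth. By part (b), tuning $\lambda$ on the data does not help. Otherwise, the method is bound to fail once the noise has made $z\gamma$ small.

For fixed $\lambda$, Eq.~\eqref{beta} reduces the theorem to
\[
\sup_{\mathcal T_N(\gamma)}\E_S\E_x|\tilde h(x)-\bar h|=\Theta\big(\min\{1,\,n\gamma(1-\tilde p)^{2L}\}\big).
\]
The boundary of guaranteed failure is thus $L=\log_{(1-\tilde p)^{-2}}(n\gamma)$. At $\gamma=1$ this shows that the demarcation lines of Ref.~\cite{source} for polynomial and exponential sample sizes cannot be moved without information about the task. For smaller $\gamma$ it shows how far they move. The lower bounds concern the worst case over $\mathcal T_N(\gamma)$, and an individual task may fail earlier.

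The difficult case is small $\lambda$. When $n\gamma$ is small but $n^2\gamma$ is large, the sample can contain many identical or nearly identical states. Then $K$ is far from $I$ in spectral norm, and $\|(K+\lambda I)^{-1}\|_{\rm op}$ can be as large as $1/\lambda$. We use the following deterministic lemma, which needs no condition on the spectrum of $K$.

\begin{lemma}\label{key}
Let $\rho_i=|\varphi_i\rangle\langle\varphi_i|$, $1\le i\le n$, be pure states. Let $w_i$ be the squared length of the projection of $|\varphi_i\rangle$ onto the span of the other $n-1$ vectors. Put
\begin{equation}\label{defs}
d_i=\sum_{j\ne i}\langle\rho_i,\rho_j\rangle,\quad T=\sum_id_i,\quad B=\{i:w_i>\tfrac12\text{ or }d_i>1\},\quad\Lambda=27\sqrt T+32\sqrt{|B|}.
\end{equation}
For every Hermitian $O$ with $\|O\|_{\rm op}\le1$ and every $V$ in the real span of $\rho_1,\dots,\rho_n$,
\[
\Big|\Big\langle O-\sum_i\langle O,\rho_i\rangle\rho_i,\;V\Big\rangle\Big|\le\Lambda\|V\| .
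\]
\end{lemma}

In words, the minimum-norm observable that interpolates a quantum concept lies within $\Lambda$ of $\sum_iy_i\rho_i$. The states in $B$ may be arbitrarily close to linear dependence without making the bound diverge. Appendices~\ref{pfkey} and \ref{pfmain} prove the lemma and the theorem.

For balanced labels, the same parameter governs the prediction error.

\begin{corollary}\label{balanced}
In the setting of Theorem~\ref{main}, every task in $\mathcal T_N(\gamma)$ with $\E y=0$ satisfies
\[
\E_SR(\tilde h)\ge\E y^2-800\,\xi .
\]
Conversely, some task in $\mathcal T_N(\gamma)$ with $\E y=0$ and $y\in\{-1,1\}$ satisfies $\E_SR(\tilde h)\le8/\xi$.
\end{corollary}

We next consider $z\le1$, which contains the whole range of Eq.~\eqref{old}. Here the optimal bound in terms of $z$ can be found exactly.

\begin{theorem}\label{exact}
Suppose that $0<z=n(1-p)/\lambda\le1$. For every $N$, every encoding, every sample with labels in $[-1,1]$, and every input $x$,
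\begin{equation}\label{exacteq}
|\tilde h(x)-\bar h|\le\frac z{1+z}.
\end{equation}
For each such $n$, $\lambda$ and $p$, the supremum of $\E_S\Delta(\bar h)$ over all $N$ and all tasks equals $z/(1+z)$.
\end{theorem}

So both additive terms in Eq.~\eqref{old} can be removed, as can the term $8\sqrt{u/\lambda}$ in $f$. The sample need not be i.i.d., and the test input need not come from the training distribution.

Finally, we turn to local noise. After each of the $L\ge1$ arbitrary unitary layers of the encoding, let every qubit undergo $\mathcal N(\rho)=(1-\tilde p)\rho+\tilde p\,\Tr[\rho]I/2$, with $0<\tilde p<1$. Call the resulting state $\tilde\rho(x)$. Let $\tilde h_{\rm loc}$ be the hypothesis learned with the kernel $\langle\tilde\rho(x),\tilde\rho(x')\rangle$. For global noise, the same definition of the kernel gives Eq.~\eqref{noisy}.

\begin{theorem}\label{local}
Put $t=(1-\tilde p)^{2L}$ and $\zeta(u)=\frac n{\lambda D}[(1+u)^N-1]$. For every encoding, every sample with labels in $[-1,1]$, and every $x$,
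\[
|\tilde h_{\rm loc}(x)-\bar h|\le2\,\zeta(t\ln4).
\]
If $n\ge2$, some task with $\E y=0$ satisfies $\E_S\E_x|\tilde h_{\rm loc}(x)-\bar h|\ge\frac1{128}\min\{1,\zeta(t)\}$.
\end{theorem}

Replacing $t$ by $t\ln4$ amounts to a shift of $\log_{(1-\tilde p)^{-2}}(\ln4)$ layers, independently of $n$ and $N$. For fixed $\lambda$ and $n=q^N$ with $1<q<2$, the upper bound is exponentially small once $1+t\ln4<2/q$. Under local noise, a constant depth therefore suffices to make every encoding fail at these sample sizes.

\section{\label{examples}Examples}

The experiment in Ref.~\cite{source} uses $N=10$, $n=500$, $\lambda=0.5$ and $\tilde p=0.1$. For these values the second term of Eq.~\eqref{old} is about $5.66$, which exceeds the trivial bound $2$ at every depth. Here $z=1000\cdot0.81^L$. Theorem~\ref{exact} places every prediction within $0.18$ of $\bar h$ at $L=40$, and within $0.026$ at $L=50$.

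Two standard encodings attain $\gamma=2^{-N}$. The first rotates each qubit by an independent uniform angle \cite{kubler}. Its kernel is $\prod_k\cos^2((x_k-x_k')/2)$, and each factor has nonzero eigenvalues $\frac12,\frac14,\frac14$. The second is any encoding whose states form a $2$-design. In that case
\[
\E_x\langle V,\rho(x)\rangle^2=\frac{\|V\|^2+(\Tr V)^2}{D(D+1)}\le\frac{\|V\|^2}D .
\]
Take $n=q^N$. If $q<2$, these encodings fail at every depth and for every $\lambda$. If $q>2$ and $\lambda$ is fixed, they fail beyond depth $N\log_{(1-\tilde p)^{-2}}(q/2)$. The depth obtained in Ref.~\cite{source} is $N\log_{(1-\tilde p)^{-2}}q$ in both cases.

\section{\label{conclusion}Conclusion}

We have determined the worst-case rate at which predictions concentrate under global depolarization, jointly in the sample size, the number of qubits, the noise, the regularization and the largest kernel eigenvalue. In the regime covered by Ref.~\cite{source}, we have also found the exact bound $z/(1+z)$. Like the main theorem of that paper, our results concern exactly evaluated noisy kernels, and they do not address finite measurement shots. The constants in Theorem~\ref{main} are not optimized. We do not know whether the factor $\ln4$ in Theorem~\ref{local} can be removed.

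\appendix

\section{Technical Lemmas}

The first lemma collects the consequences of Eq.~\eqref{gamma} that we need.

\begin{lemma}\label{moments}
Assume Eq.~\eqref{gamma} and let $x_1,\dots,x_n$ be i.i.d. Put $k_i=\E_x\KK(x,x_i)$ and use the notation of Eq.~\eqref{defs}. Then
\[
\E k_i\le\gamma,\quad\E k_i^2\le\gamma^2,\quad\E d_i^2\le n\gamma+(n\gamma)^2,\quad\E T\le n^2\gamma,\quad(\E\Lambda^2)^{1/2}\le99\,n\sqrt\gamma .
\]
\end{lemma}

\begin{proof}
Let $\sigma=\E_x\rho(x)$. Then $k_i=\langle\sigma,\rho_i\rangle$ and $\E k_i=\|\sigma\|^2$. Jensen's inequality and Eq.~\eqref{gamma} give $\|\sigma\|^4\le\E k_i^2\le\gamma\|\sigma\|^2$, which proves the first two bounds. Hence $\E d_i\le n\gamma$ and $\E T\le n^2\gamma$.

For distinct $i,j,l$, Eq.~\eqref{gamma} gives $\E K_{ij}^2\le\gamma$, and conditioning on $x_i$ gives $\E K_{ij}K_{il}=\E k_i^2\le\gamma^2$. This proves the bound on $\E d_i^2$.

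Let $P_{-i}$ project onto the span of the state vectors other than the $i$th. It is independent of $x_i$, and $\|P_{-i}\|^2\le n$. Since $w_i=\langle P_{-i},\rho_i\rangle$, Eq.~\eqref{gamma} gives $\E w_i^2\le n\gamma$. By Markov's inequality, $\mathbb P(i\in B)\le4n\gamma+n\gamma$, so $\E|B|\le5n^2\gamma$. The last bound follows from Minkowski's inequality and $27+32\sqrt5<99$.
\end{proof}

A family of vectors can be poorly conditioned even if each one is far from the span of the others. The next lemma shows that the associated rank-one matrices still satisfy a uniform lower bound.

\begin{lemma}\label{schur}
Suppose that each of the vectors $|\chi_1\rangle,\dots,|\chi_m\rangle$ has squared distance at least $1/2$ from the span of the others. Then for all $v\in\mathbb R^m$,
\[
\Big\|\sum_iv_i|\chi_i\rangle\langle\chi_i|\Big\|^2\ge\frac{\|v\|^2}{108}.
\]
\end{lemma}

\begin{proof}
The Gram matrix $\Gamma$ of the vectors is invertible. By the Schur complement formula, $(\Gamma^{-1})_{ii}$ is the reciprocal of the $i$th squared distance, so it is at most $2$. Let $\Pi$ be the spectral projector of $\Gamma$ for the eigenvalues below $1/6$. Then $\Pi\preceq\Gamma^{-1}/6$, which gives $\Pi_{ii}\le1/3$.

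We also have $\Gamma\succeq(I-\Pi)/6\succeq0$, and the same holds for the entrywise complex conjugates. Write $\circ$ for the entrywise product. By the Schur product theorem, $\circ$ preserves positive semidefiniteness. It is therefore monotone in each positive semidefinite factor, and
\[
\Gamma\circ\overline\Gamma\succeq\frac1{36}(I-\Pi)\circ(I-\overline\Pi)=\frac1{36}\big(I-2\operatorname{diag}\Pi+\Pi\circ\overline\Pi\big)\succeq\frac1{108}I .
\]
The squared norm in the statement equals $v^{\rm T}(\Gamma\circ\overline\Gamma)v$.
\end{proof}

The following example supplies the lower bounds in Theorems~\ref{main} and \ref{local}.

\begin{lemma}\label{cluster}
Let $M$ be even, $n\ge2$, $c\ge0$ and $\ell>0$. Let $x$ be uniform on $\{1,\dots,M\}$. Let the label $y(x)$ be $1$ on half of the points and $-1$ on the others. Let $g$ be learned with the kernel $\delta_{xx'}+c$ and regularization $\ell$. Then $|g|\le1$, and for any number $b_S$ that depends on $S$,
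\[
\E_S\E_x|g(x)-b_S|\ge\frac n{32[n+M(1+\ell)]},\qquad\E_SR(g)\le\frac{4M(1+\ell)}n .
\]
\end{lemma}

\begin{proof}
Let $n_j$ count the sample points equal to $j$, and put $a_j=n_j/(n_j+\ell)$. The coefficients $\alpha_i$ of $g$ satisfy $\ell\alpha_i=y_i-g(x_i)$. With $b=c\sum_i\alpha_i$, solving these equations gives
\[
g(j)=(1-a_j)b+a_jy(j),\qquad b=\frac{c\sum_ja_jy(j)}{1+c\sum_ja_j}\in[-1,1].
\]
Thus $|g|\le1$. Let $A_\pm$ and $n_\pm$ be the sums of $a_j$ and of $n_j$ over the points with label $\pm1$. Since $\E y=0$,
\[
\E_x|g-b_S|\ge\E_x[yg]=\frac{A_+(1-b)+A_-(1+b)}M\ge\frac2M\min\{A_+,A_-\}.
\]
Put $H=\sum_jn_j(n_j+\ell)$, so that $\E H\le n(1+\ell+n/M)$. The Cauchy--Schwarz inequality gives $A_\pm\ge n_\pm^2/H$. Also
\[
\E\min\{n_+,n_-\}\ge\frac{\E[n_+n_-]}n=\frac{n-1}4\ge\frac n8 .
\]
A second application of Cauchy--Schwarz gives $\E\min\{A_+,A_-\}\ge(n/8)^2/\E H$. This proves the first bound.

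For the second, $(g(j)-y(j))^2\le4(1-a_j)\le4(1+\ell)/(n_j+1)$. The binomial variable $n_j$ satisfies $\E[1/(n_j+1)]\le M/(n+1)$.
\end{proof}

The last lemma is known. We recall its short derivation.

\begin{lemma}[Lemma 9 of Ref.~\cite{shao}]\label{purity}
In the setting of Theorem~\ref{local}, $D\Tr[\tilde\rho(x)^2]\le4^{Nt/(1+t)}$.
\end{lemma}

\begin{proof}
Put $\|X\|_{(a)}=(D^{-1}\Tr|X|^a)^{1/a}$. Corollary 2 of Ref.~\cite{king} states that $\|\mathcal N^{\otimes N}(X)\|_{(b)}\le\|X\|_{(a)}$ whenever $1<a\le b$ and $(1-\tilde p)^2\le(a-1)/(b-1)$. Unitary layers preserve these norms. Apply the inequality layer by layer with the exponents $1+(1-\tilde p)^{2(L-k)}$, $k=0,\dots,L$. Since the initial state is pure, we get $\|D\tilde\rho(x)\|_{(2)}\le D^{t/(1+t)}$. Squaring gives the claim.
\end{proof}

\section{\label{pfkey}Proof of Lemma~\ref{key}}

\begin{proof}
Let $G$ be the complement of $B$. Choose any representation $V=\sum_iv_i\rho_i$, and split it as $V_G+V_B$ according to the index. Let $P_B$ project onto the span of $\{|\varphi_i\rangle:i\in B\}$, and put $Q=I-P_B$.

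We first bound each of the two parts by $\|V\|$. For $i\in G$, consider the distance from $Q|\varphi_i\rangle$ to the span of $\{Q|\varphi_j\rangle:j\in G\setminus\{i\}\}$. It equals the distance from $|\varphi_i\rangle$ to the span of all the other $n-1$ vectors, so its square is $1-w_i\ge1/2$. Since $QV_BQ=0$, Lemma~\ref{schur} gives
\[
\|V\|^2\ge\|QVQ\|^2\ge\|v_G\|^2/108,
\]
where $v_G=(v_i)_{i\in G}$. The matrix $(\langle\rho_i,\rho_j\rangle)_{i,j\in G}$ is symmetric, with nonnegative entries and row sums at most $2$. Hence $\|V_G\|^2\le2\|v_G\|^2$, and
\begin{equation}\label{split}
\|v_G\|\le11\|V\|,\qquad\|V_G\|\le15\|V\|,\qquad\|V_B\|\le16\|V\| .
\end{equation}

Put $y_i=\langle O,\rho_i\rangle\in[-1,1]$ and $Z=O-\sum_iy_i\rho_i$. Then $|\langle Z,\rho_i\rangle|=|\sum_{j\ne i}y_j\langle\rho_j,\rho_i\rangle|\le d_i$. Since $d_i\le1$ on $G$,
\begin{equation}\label{good}
|\langle Z,V_G\rangle|\le\|v_G\|\Big(\sum_{i\in G}d_i^2\Big)^{1/2}\le11\sqrt T\,\|V\| .
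\end{equation}

To treat $V_B$, we compress the observable to a span of training states, a device used in Ref.~\cite{huang}. Let $P$ project onto the span of all $n$ vectors, and put $\Sigma=\sum_i\rho_i$. The nonzero eigenvalues of $\Sigma$ are those of the Gram matrix $\Gamma_0=(\langle\varphi_i|\varphi_j\rangle)_{ij}$. Therefore
\begin{equation}\label{frame}
\|\Sigma-P\|^2\le\|\Gamma_0-I\|^2=T .
\end{equation}
Next,
\[
\Big\|P_B\sum_iy_i\rho_iP_B\Big\|^2=\sum_{i,j}y_iy_j|\langle\varphi_i|P_B|\varphi_j\rangle|^2\le\|P_B\Sigma P_B\|^2 .
\]
By Eq.~\eqref{frame} and $P_BPP_B=P_B$, we have $\|P_B\Sigma P_B\|\le\sqrt T+\sqrt{|B|}$. The matrix $P_BOP_B$ has rank at most $|B|$ and spectral norm at most $1$, so $\|P_BOP_B\|\le\sqrt{|B|}$. Using $V_B=P_BV_BP_B$ and Eq.~\eqref{split}, we obtain
\begin{equation}\label{bad}
|\langle Z,V_B\rangle|\le\|P_BZP_B\|\,\|V_B\|\le16\big(\sqrt T+2\sqrt{|B|}\big)\|V\| .
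\end{equation}
Adding Eqs.~\eqref{good} and \eqref{bad} proves the lemma.
\end{proof}

\section{\label{pfmain}Proof of Theorem~\ref{main}}

\begin{proof}
Put
\[
\ell=\frac\lambda{1-p},\qquad c=\frac p{(1-p)D},\qquad a=\frac2{1+\ell},\qquad F=K-I .
\]
Then $an\gamma=2\xi$ and $\theta_\star=cn/(cn+1+\ell)$. The symmetric matrix $F$ has nonnegative entries and row sums $d_i$. Dividing the kernel and $\lambda$ by $1-p$ does not change $g$, so
\[
g(x)=c\,\one^{\rm T}\alpha+\sum_i\alpha_i\KK(x,x_i),\qquad(K+cJ+\ell I)\alpha=Y .
\]
Summing the rows of this system gives $(cn+1+\ell)\one^{\rm T}\alpha=n\bar y-\one^{\rm T}F\alpha$. Hence
\begin{equation}\label{decomp}
g(x)-h_\star=\sum_i\alpha_i\KK(x,x_i)-\frac{\theta_\star}n\one^{\rm T}F\alpha .
\end{equation}
The vector $\alpha^0=(Y-h_\star\one)/(1+\ell)$ solves $(I+cJ+\ell I)\alpha^0=Y$, and $|\alpha_i^0|\le a$. The difference $v=\alpha-\alpha^0$ satisfies
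\begin{equation}\label{resid}
(K+cJ+\ell I)v=-F\alpha^0 .
\end{equation}

\emph{The upper bounds and part (b).} Put $V=\sum_iv_i\rho_i$ and $O'=(O-h_\star I)/2$. Then $\|O'\|_{\rm op}\le1$, and Eq.~\eqref{concept} gives $\alpha_i^0=a\langle O',\rho_i\rangle$. By Eq.~\eqref{resid} and Lemma~\ref{key},
\[
\|V\|^2=v^{\rm T}Kv\le-v^{\rm T}F\alpha^0=a\Big\langle O'-\sum_i\langle O',\rho_i\rangle\rho_i,\;V\Big\rangle\le a\Lambda\|V\| .
\]
Thus $\|V\|\le a\Lambda$.

Substituting $\alpha=\alpha^0+v$ in Eq.~\eqref{decomp} produces four terms. Since $\KK\ge0$, the two that contain $\alpha^0$ satisfy
\[
\E_x\Big|\sum_i\alpha_i^0\KK(x,x_i)\Big|\le a\sum_ik_i,\qquad|\one^{\rm T}F\alpha^0|\le aT .
\]
For the other two, note that $d_i=\langle\Sigma-P,\rho_i\rangle$, with $\Sigma$ and $P$ as in Appendix~\ref{pfkey}. Equations~\eqref{gamma} and \eqref{frame} give
\[
\E_x|\langle V,\rho(x)\rangle|\le a\sqrt\gamma\,\Lambda,\qquad|\one^{\rm T}Fv|=|\langle\Sigma-P,V\rangle|\le a\sqrt T\,\Lambda .
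\]
Consequently
\[
\Delta(h_\star)\le a\,\Xi,\qquad\Xi=\sum_ik_i+\frac Tn+\sqrt\gamma\,\Lambda+\frac{\sqrt T\,\Lambda}n .
\]
Lemma~\ref{moments} and Cauchy--Schwarz give $\E\,\Xi\le(1+1+99+99)n\gamma$. So $\E_S\Delta(h_\star)\le400\,\xi$. Together with $\Delta(h_\star)\le2$, this proves the upper bound in Eq.~\eqref{main1}. The upper bound in Eq.~\eqref{main2} follows from $|\bar h-h_\star|\le\beta$. The variable $\Xi$ does not depend on $O$, $\lambda$ or $p$, so Markov's inequality gives part (b).

\emph{Part (c).} Here $\ell\ge1$, so $n\gamma/\ell\le2\xi$. We may assume $\xi\le1$. Equations~\eqref{decomp} and \eqref{resid} hold for all labels in $[-1,1]$. Since $\|\alpha\|\le\sqrt n/\ell$, Lemma~\ref{moments} gives
\[
\E_S\E_x\Big|\sum_i\alpha_i\KK(x,x_i)\Big|\le\frac{\sqrt n}\ell\Big(\sum_i\E k_i^2\Big)^{1/2}\le\frac{n\gamma}\ell\le2\xi .
\]
By Eq.~\eqref{resid}, $\|v\|\le\|F\alpha^0\|/\ell\le a\|F\one\|/\ell$. Therefore
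\[
\frac1n\E|\one^{\rm T}F\alpha|\le\frac an\E T+\frac a{n\ell}\sum_i\E d_i^2\le2\xi+2\xi\,\frac{1+n\gamma}\ell\le8\xi .
\]
The two estimates add up to $10\,\xi$.

\emph{The lower bounds and part (a).} Let $M$ be the least power of two that is at least $\max\{2,1/\gamma\}$. Then $M\le D$ and $1/\gamma\le M\le2/\gamma$. Encode a uniform input from $\{1,\dots,M\}$ into $M$ distinct computational basis states. Equation~\eqref{gamma} holds because $1/M\le\gamma$. Let $O$ be diagonal with entries $\pm1$, taking each sign on half of these states.

After division by $1-p$, this is the problem of Lemma~\ref{cluster}. Since $M(1+\ell)/n\le2/\xi$, every $b_S$ satisfies
\[
\E_S\Delta(b_S)\ge\frac\xi{32(\xi+2)}\ge\frac{\xi_1}{96}.
\]
This proves part (a) and both lower bounds of the form $\xi_1/96$.

Finally, keep the encoding and the input distribution, and take $O=I$. Then $\bar h-h_\star=\beta$. The upper bound already proved gives $\E_S\Delta(\bar h)\ge\beta-400\,\xi_1$.
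\end{proof}

\section{Proof of Corollary~\ref{balanced}}

\begin{proof}
Since $\E y=0$ and $|y|\le1$,
\[
R(\tilde h)\ge\E y^2-2\,\E[y(\tilde h(x)-h_\star)]\ge\E y^2-2\Delta(h_\star).
\]
Averaging over $S$ and using Eq.~\eqref{main1} gives the first claim. For the second, take the balanced task of Appendix~\ref{pfmain}. Lemma~\ref{cluster} gives $\E_SR(\tilde h)\le4M(1+\ell)/n\le8/\xi$.
\end{proof}

\section{Proof of Theorem~\ref{exact}}

\begin{proof}
The kernel $\widetilde\KK$ has the feature map $x\mapsto\big(D^{-1/2},\sqrt{1-p}\,(\rho(x)-I/D)\big)$. By Eq.~\eqref{primal}, $g(x)=b+\langle W,\rho(x)\rangle$, where the real number $b$ and the traceless Hermitian matrix $W$ minimize
\[
\frac1n\sum_i\big(y_i-b-\langle W,\rho_i\rangle\big)^2+\frac{D\lambda}nb^2+\frac{\|W\|^2}z .
\]
Write $W=sX$, with $s$ real and $X$ traceless Hermitian of norm one. Put $u_i=\langle X,\rho_i\rangle$ and $u_0=\langle X,\rho(x)\rangle$. Let a bar denote an average over $i=1,\dots,n$. The bilinear form $[u,v]=\overline{uv}-\theta\bar u\bar v$ is positive semidefinite, because $\theta\le1$. Put
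\[
\mu=[u,u]\le1,\qquad r=|u_0-\theta\bar u| .
\]
Stationarity in $b$ and $s$ gives $b=\theta(\bar y-s\bar u)$ and $s=z[u,Y]/(1+z\mu)$. Thus $g(x)-\bar h=s(u_0-\theta\bar u)$. Cauchy--Schwarz and $[Y,Y]\le1$ yield
\begin{equation}\label{scalar}
|g(x)-\bar h|\le\frac{z\,r\sqrt\mu}{1+z\mu}.
\end{equation}

We claim that
\begin{equation}\label{claim}
2r\sqrt\mu\le1+\mu .
\end{equation}
Assume this for the moment. The inequality $(1+z)r\sqrt\mu\le1+z\mu$ then holds at $z=1$. It also holds at $z=0$, since $\mu\le1$. Both sides are affine in $z$, so it holds on $[0,1]$. With Eq.~\eqref{scalar}, this proves Eq.~\eqref{exacteq}.

If $r\le1$, Eq.~\eqref{claim} is immediate. Suppose that $r>1$, and choose the sign of $X$ so that $r=u_0-\theta\bar u$. Let $e_+$ and $-e_-$ be the largest and smallest eigenvalues of $X$. Since $X$ is traceless and has norm one, $e_\pm>0$ and $e_+^2+e_-^2\le1$. In particular $e_++e_-\le\sqrt2$. All of $u_0,\dots,u_n$ lie in $[-e_-,e_+]$.

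Put $\tau=-\bar u$ and $\eta=\theta\tau$. From $1<r\le e_++\eta$ we get $0<\eta\le\tau\le e_-$ and $e_++\eta-e_->0$. As in the Bhatia--Davis inequality \cite{bhatia}, average $(e_+-u_i)(u_i+e_-)\ge0$ over $i$. This gives
\[
\mu\le e_+e_--\tau(e_++\eta-e_-)\le e_+e_--\eta(e_++\eta-e_-)=(e_++\eta)(e_--\eta).
\]
Set $\nu=(e_++\eta)/\sqrt2\in[0,1]$. Then $r\le\sqrt2\,\nu$ and $\mu\le\mu_0:=2\nu(1-\nu)\le1/2$. Moreover,
\[
2r\sqrt{\mu_0}\le4\nu\sqrt{\nu(1-\nu)}\le\nu^2+4\nu(1-\nu)=1+\mu_0-(1-\nu)^2\le1+\mu_0 .
\]
The function $\sqrt\mu/(1+\mu)$ increases on $[0,1]$, so Eq.~\eqref{claim} follows.

For optimality, let the input distribution be a point mass and take $O=I$. At that point, $\tilde h=z'/(1+z')$ with $z'=z+np/(D\lambda)$, while $\bar h=\theta$. As $N\to\infty$, the difference tends to $z/(1+z)$.
\end{proof}

\section{Proof of Theorem~\ref{local}}

\begin{proof}
The derivation of Eq.~\eqref{scalar} does not use purity. It therefore applies to the states $\tilde\rho(x)$, with $p=0$ and $z=n/\lambda$. Put
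\[
\kappa=\sup_x\|\tilde\rho(x)-I/D\|^2=\sup_x\Tr[\tilde\rho(x)^2]-1/D .
\]
Since $X$ is traceless, $|u_i|\le\sqrt\kappa$ for $0\le i\le n$. Hence $\mu\le\kappa$ and $r\le2\sqrt\kappa$, and Eq.~\eqref{scalar} gives $|\tilde h_{\rm loc}(x)-\bar h|\le2n\kappa/\lambda$.

The second derivative of $4^{t/(1+t)}$ has the sign of $\ln4-2(1+t)$, which is negative for $t\ge0$. So $4^{t/(1+t)}\le1+t\ln4$. Lemma~\ref{purity} now gives $n\kappa/\lambda\le\zeta(t\ln4)$, which proves the upper bound.

For the lower bound, take two equally likely inputs. The first layer prepares $|0\rangle^{\otimes N}$ or $|1\rangle^{\otimes N}$, and the other layers are identities. The labels $\pm1$ are given by the Pauli-$Z$ operator on the first qubit of the ideal state. The noisy kernel equals $(1+t)^N/D$ on equal inputs and $(1-t)^N/D$ on distinct inputs. After division by the difference of these two values, this is the problem of Lemma~\ref{cluster} with $M=2$ and
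\[
\frac n\ell=\frac n{\lambda D}\big[(1+t)^N-(1-t)^N\big]\ge\zeta(t).
\]
Since $n\ge2$, that lemma gives
\[
\E_S\E_x|\tilde h_{\rm loc}(x)-\bar h|\ge\frac n{64(n+\ell)}\ge\frac1{128}\min\{1,\zeta(t)\}.\qedhere
\]
\end{proof}

\end{document}
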